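# Simultaneous Localization of Maximal Monotonicity in Domain and Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a nonzero real Banach space. Call a nonempty open set $V\subset E\times E^*$ *localizing* if the subdifferential of a proper convex lower semicontinuous function is maximal monotone within $V$ whenever its graph meets $V$. We characterize the convex localizing sets, and show that they localize every maximal monotone operator of type (D). If $E$ is not isomorphic to a Hilbert space, a nonempty open convex set $V$ is localizing if and only if $\langle y^*,y^{**}\rangle\ge0$ for every functional $(y^*,y^{**})$ that is bounded above on $V$. Bounded convex localizing sets exist exactly when $E$ is isomorphic to a Hilbert space, although bounded star-shaped ones always exist.

## 1. Introduction

Let $E$ be a nonzero real Banach space with dual $E^*$, and let $g:E\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. If $q^*\notin\partial g(q)$, Rockafellar's theorem [11] provides $(z,z^*)\in Gr(\partial g)$ with $\langle z-q,z^*-q^*\rangle<0$. Two refinements say where this point can be found. It can be kept in $E\times U^*$ (Simons [12], for a notion introduced in [4]), and it can be kept in $U\times E^*$ (Fitzpatrick–Phelps [5], Verona–Verona [15]). In each case, the only requirements are that the set be open and convex, contain $(q,q^*)$, and meet $Gr(\partial g)$.

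In [13], Section 4, Simons places these two theorems side by side as an example of *dual results*. In Remark 4.6 of that paper he asks whether a different dual pair can be unified. We put that question to the present pair: **for which open convex subsets of $E\times E^*$ does the same conclusion hold, for every $g$?** We call such sets *localizing*.

The obvious guess, $U\times U^*$, is wrong. Let $g:=\frac12|\cdot|^2$ on $\mathbb R^2$, $q:=(-1,0)$ and $q^*:=(1,0)$. Let $U$ and $U^*$ be thin convex neighborhoods of the segments joining $q$ and $q^*$ to $(0,5)$. The graph meets $U\times U^*$ only at points $(z,z)$ with $z$ near $(0,5)$, and there $\langle z-q,z-q^*\rangle=|z|^2-1>0$.

Our first main result, Theorem 4.2, answers the question. The obstruction lies at the points where $V$ is supported by a functional $(y^*,y^{**})$ with $\langle y^*,y^{**}\rangle<0$. A nonempty open convex set $V$ is localizing if and only if each such point $(s,s^*)$ satisfies
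$$\langle x-s,x^*-s^*\rangle<0\quad\text{for all }(x,x^*)\in V.$$
In that case $V$ localizes all maximal monotone operators of type (D). Corollary 4.4 gives one localization theorem for each closed convex cone $K\subset E$, and the two known theorems are the cases $K=E$ and $K=\{0\}$. Corollary 4.5 determines the localizing products $U\times U^*$ when $\dim E\ge2$.

Our second main result, Theorem 5.3, shows that a convex localizing set can have a support point of this kind only if $E$ is isomorphic to a Hilbert space. In every other Banach space, the convex localizing sets are therefore described by a sign condition on their barrier cones, and none of them is bounded. In a Hilbert space, by contrast,
$$\{(x,x^*):\ \|x+x^*\|+\|x-x^*\|<1\}$$
is localizing. Theorem 6.1 shows that convexity is responsible for this difference, by exhibiting a bounded star-shaped localizing set for every $E$. We do not characterize the nonconvex localizing sets.

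Previous work has mostly fixed the shape of the set and varied the operator. The two refinements above are now called type (FP) and type (FPV). Both hold for operators of type (D), and type (FP) is equivalent to type (D); see [1] and [14]. Voisei [16] studies localization in the domain variable in locally convex spaces. Maximality in a neighborhood of a point of the graph goes back to Poliquin and Rockafellar [10]. Khanh, Khoa, Mordukhovich and Phat ([7], Theorem 3.3) establish it for maximal monotone operators on reflexive spaces, with a neighborhood chosen after the operator. Here the set is given first and must serve all subdifferentials at once. We know of no earlier description of such sets.

The sufficiency proofs rest on Lemma 3.1, a multiplier rule for minimization over a monotone graph. The idea behind it, that normals to a maximal monotone graph have a sign, comes from [10]. We implement it by penalizing with the Fitzpatrick function, which requires neither reflexivity nor smoothness.

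## 2. Preliminaries

**Notation 2.1.** Our notation is adapted from [14]. Let $B:=E\times E^*$, with $\|(x,x^*)\|:=(\|x\|^2+\|x^*\|^2)^{1/2}$. We identify $B^*$ with $E^*\times E^{**}$ through
$$\langle(x,x^*),(y^*,y^{**})\rangle:=\langle x,y^*\rangle+\langle x^*,y^{**}\rangle .$$
Put
$$Q(x,x^*):=\langle x,x^*\rangle,\qquad \tilde Q(y^*,y^{**}):=\langle y^*,y^{**}\rangle,\qquad L(x,x^*):=(x^*,\hat x),$$
where $\hat x$ is the canonical image of $x$ in $E^{**}$. Then $L:B\to B^*$ is a linear isometry. For $p,d\in B$, $n,u\in B^*$ and $t\in\mathbb R$,
$$Q(p+d)=Q(p)+\langle d,Lp\rangle+Q(d),\qquad \langle p,Lp\rangle=2Q(p),\qquad |Q(p)|\le\tfrac12\|p\|^2, \tag{2.1}$$
$$\tilde Q(tLp+n)=t^2Q(p)+t\langle p,n\rangle+\tilde Q(n),\qquad \tilde Q(n+u)\ge\tilde Q(n)-\|n\|\|u\|-\tfrac12\|u\|^2. \tag{2.2}$$
We identify operators with their graphs. A *subdifferential* will always be that of a proper convex lower semicontinuous function.

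**Facts 2.2.** A maximal monotone set $G\subset B$ is of Gossez's type (D) if and only if it is *quasidense*, that is,
$$\inf_{z\in G}\left[\tfrac12\|z-p\|^2+Q(z-p)\right]\le0\quad\text{for all }p\in B. \tag{2.3}$$
See [8] and [14], Sections 1 and 8. The reader may take (2.3) as the definition. Every subdifferential is maximal monotone of type (D) ([14], Theorems 2.2 and 2.14).

Let $G$ be maximal monotone of type (D). Its Fitzpatrick function
$$F(p):=\sup_{z\in G}\,[\langle z,Lp\rangle-Q(z)]=Q(p)-\inf_{z\in G}Q(z-p)$$
is proper, convex and lower semicontinuous. By [14], Lemma 2.5 and Theorem 2.7,
$$F\ge Q\ \text{ on }B,\qquad G=\{F=Q\},\qquad F^*\ge\tilde Q\ \text{ on }B^*. \tag{2.4}$$
It follows at once from (2.3) and the definition of $F$ that
$$\tfrac12\operatorname{dist}(p,G)^2\le F(p)-Q(p). \tag{2.5}$$

**Definition 2.3.** Let $V\subset B$ be nonempty and open. A monotone set $G$ is *maximal in $V$* if, for every $a\in V\setminus G$, there exists $z\in G\cap V$ with $Q(z-a)<0$. The set $V$ is *localizing* if every subdifferential that meets $V$ is maximal in $V$.

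Translations and positive dilations of $B$ preserve the class of subdifferentials, the class of operators of type (D), and the class of localizing sets. None of these classes changes under an equivalent renorming of $E$.

**Definition 2.4.** Let $V\subset B$ be nonempty, open and convex. Its *barrier cone* is
$$\operatorname{bar}V:=\{n\in B^*:\ \sup\nolimits_V n<\infty\}.$$
We call $n\in B^*$ *negative* if $\tilde Q(n)<0$. A point $s\in\overline V$ is a *negative support point* of $V$ if some negative $n$ attains its supremum over $\overline V$ at $s$. Such a point does not belong to $V$.

By the Bishop–Phelps theorem [2], the functionals that attain their supremum over $\overline V$ are norm dense in $\operatorname{bar}V$. Since the negative functionals form an open set,
$$V\text{ has no negative support point}\iff \tilde Q\ge0\text{ on }\operatorname{bar}V. \tag{2.6}$$

## 3. A multiplier rule on a monotone graph

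The following lemma says that a failure of maximality in a sublevel set produces a negative normal.

**Lemma 3.1.** *Let $G\subset B$ be maximal monotone of type (D). Let $k:B\to\mathbb R$ be convex and Lipschitz, $\kappa\in\{0,1\}$ and $\psi:=k+\kappa Q$. Let $a\in B\setminus G$ and $b\in G$ satisfy $\psi(a)<0$ and $\psi(b)<0$. Suppose that, for some $\eta>0$,*
$$z\in G\ \text{ and }\ \psi(z)<\eta\quad\Longrightarrow\quad Q(z-a)\ge0. \tag{3.1}$$
*Then, for every $\varepsilon>0$, there exist $p\in B$ and $m\in\partial k(p)$ such that*
$$\psi(p)\ge0,\qquad Q(p-a)>-\varepsilon\qquad\text{and}\qquad\tilde Q(m+\kappa Lp)<0 .$$

**Proof.** Replacing $G$ by $G-a$, and $k$ by $k(\cdot+a)+\kappa\langle\cdot,La\rangle+\kappa Q(a)$, we may suppose that $a=0$. Let $M>0$ be a Lipschitz constant for $k$, and put
$$j:=\tfrac12\|\cdot\|^2,\qquad \gamma:=-k(0)>0,\qquad r:=\operatorname{dist}(0,G)>0,\qquad C:=|Q(b)|+j(b).$$
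Fix $\delta\in(0,1]$ such that
$$M\sqrt{2\delta C}<\gamma/2. \tag{3.2}$$
Let $F$ be the Fitzpatrick function of $G$. For each integer $\lambda\ge2$, define
$$\Psi_\lambda:=Q+\delta j+\lambda(F-Q)+\lambda\psi^+=(F+\delta j)+(\lambda-1)(F-Q)+\lambda\psi^+,$$
where $\psi^+:=\max(\psi,0)$. Since $F$ has a continuous affine minorant, $F+\delta j$ is bounded below and has bounded sublevel sets. Moreover, $\Psi_\lambda$ is lower semicontinuous and $\Psi_\lambda(b)\le C$. Ekeland's variational principle [3] gives $p_\lambda\in B$ such that
$$\Psi_\lambda(p_\lambda)\le C\quad\text{and}\quad p_\lambda\text{ minimizes }\Psi_\lambda+\lambda^{-1}\|\cdot-p_\lambda\|. \tag{3.3}$$

The sequence $(p_\lambda)$ is therefore bounded, $(F-Q)(p_\lambda)\to0$ and $\psi^+(p_\lambda)\to0$. By (2.5), there exist $z_\lambda\in G$ with $\|z_\lambda-p_\lambda\|\to0$. The functions $Q$ and $\psi$ are Lipschitz on bounded sets. Thus $\psi(z_\lambda)<\eta$ for large $\lambda$, and then $Q(z_\lambda)\ge0$ by (3.1). Since also $Q(p_\lambda)+\delta j(p_\lambda)\le C$, we obtain
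$$\liminf Q(p_\lambda)\ge0,\qquad\liminf\|p_\lambda\|\ge r,\qquad\limsup\delta\|p_\lambda\|\le\sqrt{2\delta C}. \tag{3.4}$$

We next derive an optimality condition. Write $p:=p_\lambda$, let $\ell:=Q(p)+\langle\cdot-p,Lp\rangle$, and consider the convex function
$$H:=\lambda F-(\lambda-1)\ell+\delta j+\lambda(k+\kappa\ell)^++\lambda^{-1}\|\cdot-p\| .$$
By (2.1), $|Q-\ell|\le\frac12\|\cdot-p\|^2$, so (3.3) gives $H\ge H(p)-\lambda\|\cdot-p\|^2$. As $H$ is convex, it attains its minimum at $p$.

All the summands of $H$ other than $\lambda F$ are finite and continuous. The subdifferential formulas for a sum and a maximum therefore provide
$$f\in\partial F(p),\quad e\in\partial j(p),\quad m\in\partial k(p),\quad t\in[0,\lambda],\quad w\in B^*\text{ with }\|w\|\le1/\lambda,$$
such that $t=0$ if $\psi(p)<0$, and
$$\lambda(Lp-f)=Lp+tn+u,\qquad\text{where } n:=m+\kappa Lp\ \text{ and }\ u:=\delta e+w. \tag{3.5}$$
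Since $\langle p,e\rangle=\|p\|^2$ and $\|e\|=\|p\|$,
$$\langle p,u\rangle\ge\delta\|p\|^2-\|p\|/\lambda\qquad\text{and}\qquad\|u\|\le\delta\|p\|+1/\lambda. \tag{3.6}$$

From (2.2) and (2.4),
$$\tilde Q(Lp-f)=Q(p)-\langle p,f\rangle+\tilde Q(f)\le F(p)-\langle p,f\rangle+F^*(f)=0 .$$
We combine this with (3.5). Writing $Lp+tn=(1+t\kappa)Lp+tm$, and using (2.2) and $\|m\|\le M$, we get
$$\begin{aligned}0\ \ge\ \tilde Q(Lp+tn+u)&\ge\tilde Q(Lp+tn)+(1+t\kappa)\langle p,u\rangle-tM\|u\|-\tfrac12\|u\|^2\\&=\alpha_\lambda+t\beta_\lambda+t^2\tilde Q(n),\end{aligned} \tag{3.7}$$
where
$$\alpha_\lambda:=Q(p)+\langle p,u\rangle-\tfrac12\|u\|^2,\qquad\beta_\lambda:=\langle p,n\rangle+\kappa\langle p,u\rangle-M\|u\|.$$

By (3.4), (3.6) and $\delta\le1$, we have $\liminf\alpha_\lambda\ge\delta r^2/2>0$. Thus, for large $\lambda$, (3.7) forces $t>0$, and hence $\psi(p)\ge0$. For these $\lambda$,
$$\langle p,n\rangle=\langle p,m\rangle+2\kappa Q(p)\ge k(p)-k(0)+2\kappa Q(p)=\psi(p)+\gamma+\kappa Q(p)\ge\gamma+\kappa Q(p).$$
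Now (3.2), (3.4) and (3.6) give $\liminf\beta_\lambda\ge\gamma/2>0$. So, for large $\lambda$, (3.7) implies that $\tilde Q(n)<0$, while (3.4) implies that $Q(p)>-\varepsilon$. □

## 4. The convex localizing sets

Throughout this section, $V$ is a nonempty open convex subset of $B$. We begin with a necessary condition, obtained by testing $V$ against the normal cone operator of a Bishop–Phelps cone.

**Lemma 4.1.** *If $V$ is localizing and $s$ is a negative support point of $V$, then $Q(a-s)<0$ for all $a\in V$.*

**Proof.** We may suppose that $s=0$. Let $n=(y^*,y^{**})$ satisfy $n\le0$ on $V$ and $\beta:=-\langle y^*,y^{**}\rangle>0$. Choose $c\in(0,\|y^*\|)$ so small that
$$\beta-c\|y^{**}\|\ge c(\|y^*\|+c).$$
Let $D$ be the closed ball of $E^*$ with center $y^*$ and radius $c$, and let
$$K:=\{x\in E:\langle x,y^*\rangle\ge c\|x\|\}=\{x\in E:\langle x,w^*\rangle\ge0\text{ for all }w^*\in D\}.$$
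The set $D$ is weak\* compact and convex and does not contain $0$, so the cone $[0,\infty)D$ is weak\* closed. By the bipolar theorem, the cone $K^-:=\{x^*:x^*\le0\text{ on }K\}$ equals $-[0,\infty)D$. If $x^*=-tw^*$ with $t\ge0$ and $w^*\in D$, then
$$\langle x^*,y^{**}\rangle\ge t(\beta-c\|y^{**}\|)\ge ct(\|y^*\|+c)\ge c\|x^*\|.$$
Let $N$ be the subdifferential of the indicator function of $K$. Then $0\in N\subset K\times K^-$, and so
$$\langle p,n\rangle\ge c\|p\|\quad\text{for all }p\in N. \tag{4.1}$$

For each $b\in V$, the set $b+N$ is a subdifferential that meets $V$. If $z\in(b+N)\cap V$, then (4.1) gives
$$c\|z-b\|\le\langle z-b,n\rangle\le\|b\|\|n\|,$$
so $\|z\|\le(1+\|n\|/c)\|b\|$.

Now let $a\in V$, so that $a\ne0$, and choose $b_i\in V$ with $b_i\to0$. For large $i$, the last estimate shows that $a\notin b_i+N$. Hence there exists $z_i\in(b_i+N)\cap V$ with $Q(z_i-a)<0$. The same estimate shows that $z_i\to0$, and so $Q(a)\le0$.

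Finally, choose $d$ with $Q(d)>0$ and $a\pm d\in V$. Applying what we have proved to $a\pm d$, we get
$$2Q(a)<Q(a+d)+Q(a-d)\le0.\qquad\square$$

**Theorem 4.2.** *Let $E$ be a nonzero real Banach space, and let $V\subset E\times E^*$ be nonempty, open and convex. The following are equivalent.*

(a) *$V$ is localizing.*

(b) *Every maximal monotone operator of type (D) that meets $V$ is maximal in $V$.*

(c) *$Q(a-s)<0$ for every $a\in V$ and every negative support point $s$ of $V$.*

**Proof.** The implication (b)⟹(a) follows from Facts 2.2, and (a)⟹(c) is Lemma 4.1.

((c)⟹(b)) Suppose that $G$ is maximal monotone of type (D), $b\in G\cap V$, $a\in V\setminus G$, and $Q(\cdot-a)\ge0$ on $G\cap V$. We may suppose that $a=0$. Choose $\rho>0$ such that $V$ contains the closed ball with center $0$ and radius $\rho$.

Let $s=(y,y^*)$ be any negative support point of $V$. Applying (c) to the points $(x,0)$ and $(0,x^*)$ of this ball gives
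$$Q(s)<\langle x,y^*\rangle\quad(\|x\|\le\rho)\qquad\text{and}\qquad Q(s)<\langle y,x^*\rangle\quad(\|x^*\|\le\rho).$$
Since $\|s\|\ge\rho$, it follows that
$$Q(s)\le-\rho\max(\|y\|,\|y^*\|)\le-\rho^2/2. \tag{4.2}$$

Let $\mu$ be the Minkowski functional of $V$. It is sublinear and Lipschitz, and $V=\{\mu<1\}$. Choose $\theta\in(\mu(b),1)$, and apply Lemma 3.1 with
$$k:=\mu-\theta,\qquad\kappa:=0,\qquad\eta:=1-\theta,\qquad\varepsilon:=\theta^2\rho^2/2 .$$
We obtain $p\in B$ and a negative $m\in\partial\mu(p)$ such that $\mu(p)\ge\theta$ and $Q(p)>-\theta^2\rho^2/2$.

Put $s:=p/\mu(p)\in\overline V$. Since $m\le\mu$ on $B$ and $\langle s,m\rangle=1$, the point $s$ is a negative support point of $V$. But then (4.2) gives
$$Q(p)=\mu(p)^2Q(s)\le-\theta^2\rho^2/2,$$
a contradiction. □

**Corollary 4.3.** *If $\tilde Q\ge0$ on $\operatorname{bar}V$, then $V$ is localizing.*

**Proof.** By (2.6), condition (c) of Theorem 4.2 is vacuous. □

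The next corollary joins the two known localization theorems by a family of intermediate ones, in which a cone and its dual cone play symmetric roles.

**Corollary 4.4.** *Let $K\subset E$ be a nonempty closed convex cone, and let $K^+:=\{x^*\in E^*:x^*\ge0\text{ on }K\}$. If $V+(K\times K^+)\subset V$, then $V$ is localizing.*

**Proof.** Let $(y^*,y^{**})\in\operatorname{bar}V$. Then $y^*\le0$ on $K$ and $y^{**}\le0$ on $K^+$. The first inequality says that $-y^*\in K^+$, so the second gives $\langle y^*,y^{**}\rangle\ge0$. Now apply Corollary 4.3. □

The choice $K=E$ gives the sets $E\times U^*$, and $K=\{0\}$ gives the sets $U\times E^*$. If $K$ is the positive cone of a Banach lattice, we find that every nonempty open convex upper set in $E\times E^*$ is localizing.

**Corollary 4.5.** *Suppose that $\dim E\ge2$, and let $U\subset E$ and $U^*\subset E^*$ be nonempty, open and convex. Then $U\times U^*$ is localizing if and only if*
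$$y^*\in E^*,\ \ y^{**}\in E^{**},\ \ \sup\nolimits_Uy^*<\infty\ \text{ and }\ \sup\nolimits_{U^*}y^{**}<\infty\quad\Longrightarrow\quad\langle y^*,y^{**}\rangle\ge0. \tag{4.3}$$
*In particular, if $U\times U^*$ is localizing and one factor is bounded, then the other factor is the whole space.*

**Proof.** Sufficiency is Corollary 4.3. Suppose that $U\times U^*$ is localizing and that (4.3) fails. By (2.6), there is a negative support point $(z,z^*)$. By Lemma 4.1,
$$\langle x-z,x^*-z^*\rangle<0\quad\text{for all }x\in U\text{ and }x^*\in U^*. \tag{4.4}$$
Fix $y\in U-z$. By (4.4), $\hat y$ attains its supremum over $\overline{U^*}$ at $z^*$.

Let $x_0\in U$. By (4.4) again, $x_0-ty\notin U$ for large $t$, so there exists $t_0>0$ such that $z':=x_0-t_0y$ is a boundary point of $U$. Choose $y^*\in E^*$ with $\langle x-z',y^*\rangle<0$ for all $x\in U$. Taking $x=x_0$ shows that $\langle y,y^*\rangle<0$. Thus $(y^*,\hat y)$ is negative, and $(z',z^*)$ is a negative support point of $U\times U^*$.

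Consequently, (4.4) holds with $z'$ in place of $z$. Let $x\to z$ in that inequality, and let $x\to z'$ in (4.4). We obtain $\langle z-z',x^*-z^*\rangle=0$ for all $x^*\in U^*$. Since $U^*$ is open, $z'=z$, and so $x_0\in z+\mathbb Ry$. As $x_0$ was arbitrary, $U$ lies in a line, which is impossible.

For the last assertion, suppose that one factor is bounded. Then (4.3) shows that no nonzero functional is bounded above on the other factor. That factor, being open and convex, is the whole space. □

**Remark 4.6.** The class of operators in Theorem 4.2(b) cannot be enlarged. A maximal monotone operator that is maximal in every convex localizing set that it meets is, in particular, of type (FP). It is therefore of type (D), by [1].

## 5. Negative support points and Hilbert space

We now ask when the sufficient condition of Corollary 4.3 is also necessary.

**Theorem 5.1.** *If some convex localizing subset of $E\times E^*$ has a negative support point, then $E$ is isomorphic to a Hilbert space.*

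**Proof.** We may suppose that $\dim E\ge2$, and that $0$ is a negative support point of the convex localizing set $V$. By Lemma 4.1, $Q<0$ on $V$. Fix $a=(a_0,a_0^*)\in V$, and choose $\rho>0$ such that $V$ contains the closed ball with center $a$ and radius $\rho$. Put
$$c:=\frac{\rho^2}{2(\|a\|+2\rho)^2}\in(0,1).$$
Let $Y$ be a finite-dimensional subspace of $E$ with $a_0\in Y$ and $\dim Y\ge2$. We shall construct a quadratic form $h_Y$ on $Y$ such that
$$\frac c2\|y\|^2\le h_Y(y)\le\frac5c\|y\|^2\quad\text{for all }y\in Y. \tag{5.1}$$

*Step 1: reduction to $Y$.* We also use $Q$, $\tilde Q$ and $L$ for the corresponding objects on $Y\times Y^*$. Define
$$V_Y:=\{(x,x^*|_Y):\ (x,x^*)\in V,\ x\in Y\}\subset Y\times Y^*.$$
This set is open and convex, and $Q<0$ on it. By the Hahn–Banach theorem, it contains the closed ball with center $a_Y:=(a_0,a_0^*|_Y)$ and radius $\rho$. Since $ta\in V$ for $0<t\le1$, we also have $0\in\overline{V_Y}$.

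We claim that $V_Y$ is localizing. Let $g$ be proper, convex and lower semicontinuous on $Y$, with $Gr(\partial g)\cap V_Y\ne\emptyset$, and let $\bar g$ be its extension to $E$ by $+\infty$. Then
$$Gr(\partial\bar g)=\{(z,z^*):\ z\in Y,\ z^*|_Y\in\partial g(z)\},$$
so $Gr(\partial\bar g)$ meets $V$. Any point of $V_Y\setminus Gr(\partial g)$ is the restriction of a point $(q,q^*)\in V\setminus Gr(\partial\bar g)$ with $q\in Y$. Since $V$ is localizing, there exists $(z,z^*)\in Gr(\partial\bar g)\cap V$ with $\langle z-q,z^*-q^*\rangle<0$. The point $(z,z^*|_Y)$ has the required properties, which proves the claim.

*Step 2: a Lipschitz family of negative support points.* Choose any inner product $(\cdot|\cdot)$ on $Y$, with norm $|\cdot|$, and use it to identify $Y^*$ with $Y$. In Minty's coordinates [9],
$$u:=\tfrac12(x+x^*),\qquad v:=\tfrac12(x-x^*),$$
we have $Q=|u|^2-|v|^2$. Let $\Omega$ be the projection of $V_Y$ to the $v$-coordinate. It is open and convex. Since $|u|<|v|$ on $V_Y$ and $0\in\overline{V_Y}$, the origin is a boundary point of $\Omega$.

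Let $v_0$ be a boundary point of $\Omega$. The inequality $|u|<|v|$ and compactness give a point $s(v_0)\in\overline{V_Y}$ whose $v$-coordinate is $v_0$. Let $\nu\ne0$ be an outer normal to $\Omega$ at $v_0$. The functional
$$(v|\nu)=\tfrac12(x|\nu)-\tfrac12(x^*|\nu)$$
is negative, and it attains its supremum over $\overline{V_Y}$ at $s(v_0)$. So $s(v_0)$ is a negative support point of $V_Y$. By Step 1 and Lemma 4.1,
$$Q(p-s(v_0))\le0\quad\text{for all }p\in\overline{V_Y}. \tag{5.2}$$
It follows that $s(v_0)$ is unique, that $s(0)=0$, and that the $u$-coordinate of $s(v_0)$ is a $1$-Lipschitz function of $v_0$.

Near $0$, the boundary of the open convex set $\Omega$ is the graph of a Lipschitz function over a hyperplane. Composing this parametrization with $s$, we obtain a bi-Lipschitz map $\sigma$ from a neighborhood of $0$ in $\mathbb R^{\dim Y-1}$ into the range of $s$, with $\sigma(0)=0$. By Rademacher's theorem, $\sigma$ is differentiable at some point $\xi$ with $\|\sigma(\xi)\|\le\rho$. Put $s_0:=\sigma(\xi)$, and let $T$ be the range of $\sigma'(\xi)$. Since $\sigma$ is bi-Lipschitz, $\dim T=\dim Y-1$.

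*Step 3: $Q$ is uniformly negative on $T$.* From now on we use only the original norms. Let $\Gamma$ be the closed convex cone generated by $V_Y-s_0$. By (5.2), $Q\le0$ on $\Gamma$. The cone $\Gamma$ contains the subspace $T$, whose elements are limits of difference quotients of $\sigma$. It also contains the closed ball $\Delta$ with center $a_Y-s_0$ and radius $\rho$. Thus, for $d\in T$ and $w\in\Delta$,
$$Q(w)+t\langle w,Ld\rangle+t^2Q(d)=Q(w+td)\le0\quad\text{for all }t\in\mathbb R .$$
Hence $Q(d)\le0$. Since $\|w\|\le\|a\|+2\rho$, the discriminant gives
$$\langle w,Ld\rangle^2\le4|Q(w)|\,|Q(d)|\le2(\|a\|+2\rho)^2\,|Q(d)| .$$
The supremum of the left side over $w\in\Delta$ is at least $\rho^2\|d\|^2$. Therefore
$$-Q(d)\ge c\|d\|^2\quad\text{for all }d\in T. \tag{5.3}$$

*Step 4: the quadratic form.* If $d=(y,y^*)\in T$, then (5.3) gives
$$c(\|y\|^2+\|y^*\|^2)\le-Q(d)\le\|y\|\|y^*\| .$$
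So $c\|y^*\|\le\|y\|$, and
$$c\|y\|^2\le-Q(d)\le\|y\|^2/c.$$
The map $d\mapsto y$ is thus a linear bijection of $T$ onto a hyperplane $Z$ of $Y$. The formula $h(y):=-Q(d)$ defines a quadratic form on $Z$ that lies between $c\|\cdot\|^2$ and $\|\cdot\|^2/c$.

Choose $y_0\in Y$ and $y_0^*\in Y^*$ of norm one with $\ker y_0^*=Z$ and $\langle y_0,y_0^*\rangle=1$. Then
$$h_Y(y):=h\big(y-\langle y,y_0^*\rangle y_0\big)+\langle y,y_0^*\rangle^2$$
satisfies (5.1).

The constants in (5.1) do not depend on $Y$, so we can finish with a standard compactness argument (compare [6]). Take the pointwise limit of $h_Y$ along an ultrafilter that refines the order filter on these subspaces $Y$. The limit is defined on all of $E$, satisfies the parallelogram law, and obeys (5.1). Its square root is an equivalent Hilbert norm. □

**Example 5.2.** Let $E$ be a Hilbert space, identified with its dual, and use the coordinates $(u,v)$ introduced above. Let $\Omega\ne E$ be a nonempty open convex subset of $E$. The function $\omega(v):=\operatorname{dist}(v,E\setminus\Omega)$ is $1$-Lipschitz, and it is concave on $\Omega$. So
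$$V_\Omega:=\{(u,v):\ \|u\|<\omega(v)\}$$
is open and convex. We show that it is localizing.

A functional $(u|\alpha)+(v|\beta)$ is negative exactly when $\|\beta\|>\|\alpha\|$. Suppose that such a functional attains its supremum over $\overline{V_\Omega}$ at $s=(u_0,v_0)$. Then $\|u_0\|=\omega(v_0)$. If $u_0\neq0$, then for $0<t<\|u_0\|$ the point
$$\big(u_0-tu_0/\|u_0\|,\ \ v_0+t\beta/\|\beta\|\big)$$
lies in $\overline{V_\Omega}$. The value of the functional there exceeds its value at $s$ by at least $t(\|\beta\|-\|\alpha\|)>0$, which is impossible.

Hence $u_0=0$ and $v_0\notin\Omega$. Every $p=(u,v)\in V_\Omega$ now satisfies $\|u\|<\omega(v)\le\|v-v_0\|$, that is, $Q(p-s)<0$. So Theorem 4.2 applies. If $\Omega$ is the open ball with center $0$ and radius $\frac12$, then $V_\Omega$ is the bounded set displayed in the introduction.

**Theorem 5.3.** *For a nonzero real Banach space $E$, the following are equivalent.*

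(a) *$E$ is isomorphic to a Hilbert space.*

(b) *$E\times E^*$ contains a bounded convex localizing set.*

(c) *$E\times E^*$ contains a convex localizing set whose barrier cone contains a negative functional.*

*Consequently, if $E$ is not isomorphic to a Hilbert space, a nonempty open convex set $V\subset E\times E^*$ is localizing if and only if*
$$\langle y^*,y^{**}\rangle\ge0\quad\text{for all }(y^*,y^{**})\in\operatorname{bar}V .$$

**Proof.** Example 5.2 gives (a)⟹(b). The barrier cone of a bounded set is all of $B^*$, so (b)⟹(c). The implication (c)⟹(a) follows from (2.6) and Theorem 5.1. The last assertion follows from (c)⟹(a) and Corollary 4.3. □

## 6. A bounded localizing set in every Banach space

If convexity is dropped, bounded localizing sets exist without any assumption on $E$. This is where the case $\kappa=1$ of Lemma 3.1 is used.

**Theorem 6.1.** *Let $E$ be a nonzero real Banach space, and let*
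$$W:=\{p\in B:\ \|p\|<1\ \text{ and }\ Q(p)+\|p\|<\tfrac12\}.$$
*Every maximal monotone operator of type (D) that meets $W$ is maximal in $W$. In particular, $W$ is localizing.*

**Proof.** Suppose that $G$ is maximal monotone of type (D), $b\in G\cap W$, $a\in W\setminus G$, and $Q(\cdot-a)\ge0$ on $G\cap W$. Choose $\tau\in(\|b\|,1)$ so close to $1$ that the function
$$\psi:=Q+\tau\|\cdot\|-\tfrac12\tau^2$$
is negative at both $a$ and $b$. Put $\eta:=\min\{-\psi(b),\frac12(1-\tau)^2\}$.

We first verify (3.1). If $z\in G$ and $\|z\|\ge\tau$, then $Q(z-b)\ge0$ gives $Q(z)\ge-\|z\|\|b\|-Q(b)$. Hence
$$\psi(z)\ge(\tau-\|b\|)\|z\|-Q(b)-\tfrac12\tau^2\ge\tfrac12\tau^2-\tau\|b\|-Q(b)=-\psi(b)\ge\eta .$$
So, if $z\in G$ and $\psi(z)<\eta$, then $\|z\|<\tau$ and
$$Q(z)+\|z\|-\tfrac12=\psi(z)+(1-\tau)\|z\|-\tfrac12(1-\tau^2)<\eta-\tfrac12(1-\tau)^2\le0 .$$
Thus $z\in W$, and $Q(z-a)\ge0$, as required.

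Apply Lemma 3.1 with $k:=\tau\|\cdot\|-\frac12\tau^2$ and $\kappa:=1$. We obtain $p\in B$ and $m\in\partial k(p)$ with $\psi(p)\ge0$ and $\tilde Q(m+Lp)<0$. However, $\|m\|\le\tau$ and $\langle p,m\rangle=\tau\|p\|$, so (2.2) gives
$$\tilde Q(m+Lp)=Q(p)+\tau\|p\|+\tilde Q(m)\ge Q(p)+\tau\|p\|-\tfrac12\tau^2=\psi(p)\ge0 .$$
This is a contradiction. □

**Remark 6.2.** The set $W$ can also be written as
$$W=\Big\{p\in B:\ \|p\|+\sqrt{\|p\|^2+2Q(p)}<1\Big\}.$$
It is therefore a bounded, symmetric, star-shaped neighborhood of $0$. Its translates and dilates form a base for the norm topology of $B$ that consists of localizing sets.

In a Hilbert space the square root equals $\|x+x^*\|$, so $W$ is convex. If $E$ is not isomorphic to a Hilbert space, Theorem 5.3 shows that $W$ is nonconvex for every equivalent norm on $E$.
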